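\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\IntS}{\operatorname{Int}(\mathcal{S})}

\title{\bf Relative Degree and Undecidability in Modular\\ Safety-Critical Control of Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A modular adaptive controller must remain safe under every bounded, possibly time-varying, parameter error. This paper asks whether such a controller exists whenever the safety constraint has the same relative degree for all parameter values. We consider plants that are affine in the state and in the parameters, with a known input matrix, unconstrained inputs, and one affine constraint. Up to relative degree two the answer is yes: one smooth feedback keeps every interior state safe without a bound on the parameters. At relative degree three we give a convex condition on a two-point version of the high-frequency gain, which is necessary and sufficient for all plants with that gain to admit such a feedback. With one input it becomes a commutator test that is exact for each plant. With several inputs the question is undecidable. No algorithm separates the plants of relative degree three that admit such a feedback from those on which no causal controller bounds the violation from any initial state, even for parameters in the unit ball. A similar result holds for one input at relative degree five.
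\end{abstract}

\section{Introduction}
In modular adaptive control \cite{KKK,KK96}, the controller treats the parameter estimation error as a disturbance, so that the estimator can be chosen separately. Cohen and Belta \cite{CB23} brought this idea to safety-critical control by combining control barrier functions (CBFs) \cite{Ames17} with input-to-state safety (ISSf) \cite{KA19}. Their controller bounds the violation of a constraint for any estimator with bounded error. Other adaptive safety methods rely on a particular update law or on a known error bound \cite{TA20,LSH21,LS22,Das26}.

The basic structural hypothesis in this area is relative degree. For a known model, one differentiates the constraint until the input appears and obtains a high order CBF \cite{KB06,NS16,XB22}. For an uncertain model, more is assumed. In \cite{CB23} the parameters may not appear earlier than the input. Lyu et al.\ \cite{Lyu25} remove this restriction for plants in strict-feedback form, and Breeden and Panagou \cite{BP23} treat unmatched additive disturbances of known size. These conditions are sufficient, and they leave open whether the extra structure is needed. One would like a notion of relative degree for uncertain plants that says exactly when modular safety is possible and that can be checked from the model.

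This paper determines how far that goal can be met for plants that are affine in the state and in the parameters, with a known input matrix, unconstrained inputs, and one affine constraint. We assume only that every constant parameter value gives the same relative degree $r$. As in ISSf, the parameter error is an arbitrary bounded signal. There are three main results.
\begin{enumerate}
\item If $r\leq2$, one smooth feedback enforces the constraint from all interior states, with no inflation and no parameter bound (Theorem \ref{thm:two}).
\item If $r=3$, the decisive object is the high-frequency gain evaluated at \emph{two} parameter values. All plants with a given such gain admit the same kind of feedback if and only if certain convex functions exist on the parameter space (Theorem \ref{thm:three}). For one input this is a commutator test, and it is exact for each plant (Theorem \ref{thm:single}).
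\item If $r=3$ and several inputs are allowed, the existence of a safe controller is undecidable, whether or not a parameter bound is given (Theorem \ref{thm:und}). For causal controllers, the same holds with one input and $r=5$ (Theorem \ref{thm:five}).
\end{enumerate}
Thus no exact and computable notion of relative degree exists for unmatched parameters, in this class of plants or in any class that contains it.

Earlier undecidability results for linear dynamics concern boundedness of matrix products \cite{BT00}, exact reachability under switching \cite{OPSW19}, and discrete-time reachability with nonconvex input sets \cite{Fij19}. Here time is continuous, all sets are convex, and each individual model is easy to keep safe. The obstruction is a parameter signal that cuts the input off from the constraint while oscillating ever faster as the violation approaches. Such a signal can carry out an infinite computation in finite time.

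Sec.\ \ref{sec:prelim} states the problem. Secs.\ \ref{sec:two} and \ref{sec:three} treat relative degrees up to three, and Sec.\ \ref{sec:und} proves undecidability. Examples and open questions follow in Secs.\ \ref{sec:ex} and \ref{sec:conc}.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\Theta_\delta\subset\R^p$ for the closed ball of radius $\delta>0$, and $\bar\xi=(1,\xi)\in\R^{p+1}$ for $\xi\in\R^p$. Gradients are row vectors. Smooth means $C^\infty$, and homogeneous means positively homogeneous of degree one. Signals are measurable, and $\mathcal{L}_\infty$ is the space of bounded signals.

\subsection{Modular safety}
Consider the plant
\begin{equation}\label{eq:dyn}
\dot x=A(\theta)x+a(\theta)+Bu,\quad A(\theta)=A_0+\sum_{i=1}^p\theta_iA_i,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $\theta\in\R^p$, and $a$ affine in $\theta$. The constraint set is
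\begin{equation}
\mathcal{S}=\{x\in\R^n\,|\,h(x)\geq0\},\quad h(x)=c\T x+c_0 .
\end{equation}
Let $\hat\theta$ be an estimate and $\tilde\theta=\theta-\hat\theta$ its error. An ISSf controller \cite{KA19,CB23} guarantees $h(x(t))\geq-\gamma(\delta)$, from some nonempty set of initial states, for all signals with $\|\tilde\theta\|_\infty\leq\delta$. This must hold in particular when the estimate is held at zero. We therefore regard $\theta$ as an arbitrary bounded signal. The next two definitions describe the best and the worst possible outcomes.

\begin{definition}
The constraint is \emph{enforceable} if there is a smooth feedback $k:\IntS\to\R^m$ under which, for every $x(0)\in\IntS$ and every $\theta(\cdot)\in\mathcal{L}_\infty$, the solution exists and lies in $\IntS$ for all $t\geq0$. It is \emph{enforceable at level $\delta$} if this holds for signals with values in $\Theta_\delta$.
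\end{definition}

For fixed $x(0)$ and $\delta$, a \emph{causal controller} is a map from signals $\theta:\R_{\geq0}\to\Theta_\delta$ to locally integrable inputs such that $u$ on $[0,t]$ depends only on $\theta$ on $[0,t]$. This includes every adaptive controller whose solutions exist for all time, even one with a perfect estimator.

\begin{definition}
The constraint is \emph{lost at level $\delta$} if, for every $x(0)\in\R^n$, every causal controller, and every $\gamma>0$, some signal with values in $\Theta_\delta$ gives $h(x(t))<-\gamma$ at some time.
\end{definition}

A lost constraint admits no ISSf controller with solutions defined for all time, on any nonempty set and with any inflation.

\begin{remark}\label{rem:const}
Time variation of $\theta$ is implicit in any design based on an invariant set of states. Under a globally Lipschitz feedback, a closed set that is invariant for each constant $\theta\in\Theta_\delta$ is invariant for step functions, and hence for all signals in $\Theta_\delta$. Our negative results do not exclude designs that use the dynamics of an estimator to exploit constancy of $\theta$.
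\end{remark}

\subsection{Relative degree}
\begin{definition}
The plant has \emph{relative degree} $r$ if, for every $\theta\in\R^p$, we have $c\T A(\theta)^jB=0$ for $0\leq j<r-1$ and $c\T A(\theta)^{r-1}B\neq0$.
\end{definition}
This places no restriction on the derivative of $h$ in which the parameters first appear.

\begin{problem}
Given a plant of relative degree $r$, determine whether its constraint is enforceable, and if so construct the feedback.
\end{problem}

\section{Modular Safety up to Relative Degree Two}\label{sec:two}
This section develops two constructions that are also used at relative degree three. When proving enforceability we may assume $a=0$ and $c_0=0$. Indeed, appending a constant state equal to one has this effect and leaves all products $c\T A(\theta_1)\cdots A(\theta_j)B$ unchanged. The first lemma merges barrier functions for all parameter bounds into one feedback.

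\begin{lemma}\label{lem:merge}
Let $a=0$ and $c_0=0$. Suppose that for all $\delta,\eta>0$ there is a continuous homogeneous $\psi:\R^n\to\R$, smooth on $\IntS$, such that $h(x)-\eta\|x\|\leq\psi(x)<h(x)$ for $x\neq0$ and
\begin{equation}\label{eq:cbf}
\nabla\psi(x)B=0\implies\nabla\psi(x)A(\theta)x>0
\end{equation}
for $x\in\IntS$, $\theta\in\Theta_\delta$. Then the constraint is enforceable. If the hypothesis holds for one $\delta$, it is enforceable at level $\delta$.
\end{lemma}
\begin{proof}
Fix $\eta_1>0$. For $j\geq1$, let $\psi_j$ correspond to $(\delta,\eta)=(j,\eta_j)$, and put $\eta_{j+1}=\frac14\min_{\|x\|=1}(h-\psi_j)\in(0,\eta_j/4]$. On the compact set $\Sigma_j=\{\|x\|=1,\ \psi_j=0\}$ we have $4\eta_{j+1}\leq h\leq\eta_j$. By \eqref{eq:cbf} and compactness, there is $K_j>0$ with
\begin{equation}\label{eq:inward}
\nabla\psi_jA(\theta)x+K_j\|\nabla\psi_jB\|^2>0\quad\text{on }\Sigma_j\times\Theta_j.
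\end{equation}
Choose smooth cutoffs $\chi_j$ that equal one on $[4\eta_{j+1},\eta_j]$ and are supported in the disjoint intervals $(2\eta_{j+1},2\eta_j)$. The feedback
\begin{equation}\label{eq:k}
k(x)=\sum_{j\geq1}\chi_j\Big(\frac{h(x)}{\|x\|}\Big)K_j\|x\|\,(\nabla\psi_j(x)B)\T
\end{equation}
is smooth and homogeneous on $\IntS$.

Given $x(0)\in\IntS$ and $\theta(\cdot)$, take $j\geq\|\theta\|_\infty$ so large that $\psi_j(x(0))>0$. On the cone $\{\psi_j\geq0\}$ we have $h\geq4\eta_{j+1}\|x\|$, and so $\|\dot x\|\leq C\|x\|$. While in this cone, the solution can neither escape nor reach the origin in finite time. By \eqref{eq:inward} and homogeneity, $\dot\psi_j>0$ near every nonzero point where $\psi_j=0$. Hence $h(x(t))>\psi_j(x(t))>0$ for all $t\geq0$. For a single level, replace each $\Theta_j$ by $\Theta_\delta$.
\end{proof}

\begin{remark}
The proof is unchanged if $(1-\sum_j\chi_j)\,k_d(x,\hat\theta)$ is added to \eqref{eq:k}, where $\hat\theta(\cdot)$ is any bounded estimate and $k_d$ is locally Lipschitz with at most linear growth in $x$, uniformly for bounded $\hat\theta$. The result is a safety filter for any such nominal controller and estimator. In the original coordinates it is inactive wherever $h(x)\geq2\eta_1\|(x,1)\|$, and $\eta_1$ is arbitrary.
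\end{remark}

The second lemma is a robust and homogeneous version of CBF backstepping \cite{TOMA22}. Conditions of the form \eqref{eq:virtual} also appear, for known models, in \cite{OCMA24}. Let $\mathcal{W}=\ker B\T$ and write $x=y+w$ with $y\in\mathcal{W}$ and $w\in\operatorname{im}B$. Functions of $y$ are regarded as functions of $x$ that do not depend on $w$.

\begin{lemma}\label{lem:back}
Let $a=0$, $c_0=0$, and $c\T B=0$. Suppose that for all $\delta,\eta>0$ there is a homogeneous $h_1:\mathcal{W}\to\R$, smooth away from zero, such that $h(y)-\eta\|y\|\leq h_1(y)\leq h(y)$ and
\begin{equation}\label{eq:virtual}
\nabla h_1(y)A(\theta)B=0\implies\nabla h_1(y)A(\theta)y>0
\end{equation}
for $y\neq0$, $\theta\in\Theta_\delta$. Then the constraint is enforceable. If the hypothesis holds for one $\delta$, it is enforceable at level $\delta$.
\end{lemma}
\begin{proof}
For fixed $y\neq0$, the pairs $(\nabla h_1A(\theta)y,\nabla h_1A(\theta)B)$ with $\theta\in\Theta_\delta$ form a compact convex set that misses the ray $(-\infty,0]\times\{0\}$. Some linear functional is therefore positive on this set and has nonnegative first coefficient. After perturbing and scaling, that coefficient is one. We obtain $w\in\operatorname{im}B$ with $\nabla h_1A(\theta)(y+w)>0$ for all $\theta\in\Theta_\delta$. This condition is open in $y$ and convex in $w$. A partition of unity on the unit sphere gives $\sigma>0$ and a homogeneous $\kappa:\mathcal{W}\to\operatorname{im}B$, smooth away from zero, with
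\[
\nabla h_1(y)A(\theta)(y+\kappa(y))\geq\sigma\|y\|,\quad\forall\theta\in\Theta_\delta .
\]
Define $\psi(x)=h_1(y)-\varepsilon\sqrt{\|y\|^2+\|w-\kappa(y)\|^2}$. It is smooth on $\IntS$, where $y\neq0$. There, $\nabla\psi B=0$ only if $w=\kappa(y)$. At such points $\nabla\psi=\nabla h_1-\varepsilon y\T/\|y\|$, so $\nabla\psi A(\theta)x\geq(\sigma-C\varepsilon)\|y\|$ with $C$ independent of $\varepsilon$. For small $\varepsilon$ we get \eqref{eq:cbf} and $h-2\eta\|x\|\leq\psi<h$ for $x\ne0$. Lemma \ref{lem:merge} applies.
\end{proof}

\begin{theorem}\label{thm:two}
If plant \eqref{eq:dyn} has relative degree one or two, its constraint is enforceable.
\end{theorem}
\begin{proof}
For $r=1$, apply Lemma \ref{lem:merge} to $\psi=h-\varepsilon\|x\|$ with $\varepsilon$ small. For $r=2$, apply Lemma \ref{lem:back} to $h_1=h$. In both cases the premise of the required implication never holds.
\end{proof}

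\section{Modular Safety at Relative Degree Three}\label{sec:three}
At relative degree three, the input passes through $A$ twice before it reaches $h$, and the parameters may change between the two passes.

\begin{definition}
A \emph{kernel} is a map $\mu:\R^p\times\R^p\to\R^{1\times m}$, affine in each argument, with $\mu(\theta,\theta)\neq0$ for all $\theta$. The kernel of a plant of relative degree three is
\[
\mu(\xi,\theta)=c\T A(\xi)A(\theta)B .
\]
Let $\Gamma_\delta=\{(\xi,\theta)\in\Theta_\delta\times\Theta_\delta\,|\,\mu(\xi,\theta)=0\}$. A \emph{certificate at level $\delta$} is a smooth convex $\phi:\R^p\to\R$ such that
\begin{equation}\label{eq:cert}
\nabla\phi(\xi)(\xi-\theta)>0,\quad\forall(\xi,\theta)\in\Gamma_\delta .
\end{equation}
\end{definition}

Condition \eqref{eq:cert} is linear in $\phi$ and does not involve the state. Every kernel can be written as $\mu(\xi,\theta)=\bar\xi\T G(\theta)$ with $G$ affine. It is then the kernel of the \emph{normal form}
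\begin{equation}\label{eq:nf}
\dot x_1=\bar\theta\T x_2,\quad \dot x_2=G(\theta)x_3-\mathbf{e},\quad\dot x_3=u,
\end{equation}
where $h=x_1\in\R$, $x_2\in\R^{p+1}$, $x_3\in\R^m$, and $\mathbf{e}=(1,0,\dots,0)$ is a constant pull toward the boundary.

\begin{theorem}\label{thm:three}
Let $\mu$ be a kernel.
\begin{enumerate}
\item If $\mu$ has a certificate at every level, then the constraint of every plant \eqref{eq:dyn} of relative degree three with kernel $\mu$ is enforceable. A certificate at level $\delta$ gives enforceability at level $\delta$.
\item If $\mu$ has no certificate at level $\delta$, then the constraint of the normal form \eqref{eq:nf} is lost at level $\delta$.
\end{enumerate}
\end{theorem}

The barrier in the first part is, up to regularization, the minimum over models $\xi$ of the first step of a high order CBF. Each model receives its own gain, proportional to $\exp\phi(\xi)$.

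\begin{proof}
\emph{1)} Assume $a=0$ and $c_0=0$, and let $\phi$ be a certificate at level $\delta$. We first arrange that $\phi$ is strongly convex and that, for some $K_0>0$,
\begin{equation}\label{eq:star}
\nabla\phi(\xi)(\xi-\theta)\geq2-K_0\|\mu(\xi,\theta)\|^2\ \text{ on }\R^p\times\Theta_\delta .
\end{equation}
Adding a small multiple of $\|\xi\|^2$ preserves \eqref{eq:cert} and makes $\phi$ strongly convex. Then $D\coloneqq\nabla\phi(\xi)(\xi-\theta)\geq\phi(\xi)-\phi(\theta)$ tends to infinity with $\|\xi\|$. Let $\chi:\R\to\R$ be smooth and convex, with $\chi=0$ on $(-\infty,0]$ and $\chi'>0$ on $(0,\infty)$. Put $\phi_1(\xi)=\chi(\|\xi\|-\delta)$. The function $Z=\|\mu\|^2+\nabla\phi_1(\xi)(\xi-\theta)$ is nonnegative on $\R^p\times\Theta_\delta$ and vanishes only on $\Gamma_\delta$, where $D>0$. Since $\{D\leq1\}$ is compact, $D+K_1Z\geq\sigma$ everywhere for some $K_1,\sigma>0$. Replacing $\phi$ by $\frac2\sigma(\phi+K_1\phi_1)$ gives \eqref{eq:star}.

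Let $v(\xi)=A(\xi)\T c$, which lies in $\mathcal{W}$. Choose $K>0$ with $2K\geq K_0\|A(\theta)B\|^2$ on $\Theta_\delta$. For $y\in\mathcal{W}$ define
\begin{equation*}
N(y)=\max_{\xi\in\R^p,\,e\in\mathcal{W}}s\exp\big(-\phi(\xi)-K\|e\|^2\big),
\end{equation*}
where $s=-(v(\xi)+e)\T y$. For $y\neq0$, the set of $(\xi,e)$ with $s>0$ is an open half-space. On it, $\log s-\phi(\xi)-K\|e\|^2$ is strongly concave and tends to $-\infty$ at the boundary and at infinity. The maximizer is thus unique, and it is smooth in $y$ by the implicit function theorem. Hence $N$ is homogeneous, and away from zero it is positive and smooth, with $\nabla N(y)$ a negative multiple of $(v(\xi)+e)\T$.

At the maximizer, the derivative in the direction $(\theta-\xi,-e)$ vanishes. The derivative of $s$ in this direction is $-v(\theta)\T y-s$, so
\begin{equation}\label{eq:foc}
\frac{c\T A(\theta)y}{s}=\nabla\phi(\xi)(\xi-\theta)+2K\|e\|^2-1 .
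\end{equation}
Suppose that $\theta\in\Theta_\delta$ and $\nabla N(y)A(\theta)B=0$. Then $\mu(\xi,\theta)=-e\T A(\theta)B$, so $K_0\|\mu\|^2\leq2K\|e\|^2$. By \eqref{eq:star} and \eqref{eq:foc}, $c\T A(\theta)y>0$. The pairs $(y,\theta)$ of this kind with $\|y\|=1$ form a compact set. For all small $\varepsilon>0$, the function $h_1=h-\varepsilon N$ therefore satisfies $\nabla h_1A(\theta)y>0$ on it. Since $\nabla h_1A(\theta)B=-\varepsilon\nabla NA(\theta)B$, this is \eqref{eq:virtual}, and Lemma \ref{lem:back} applies.

\emph{2)} We use a separation argument modeled on that of Sullivan \cite{Sul76}, restricted to convex functions. The set $\Gamma_\delta$ is nonempty, since otherwise $\phi=0$ is a certificate. The functions $\nabla\phi(\xi)(\xi-\theta)$, with $\phi$ smooth and convex, form a convex cone in $C(\Gamma_\delta)$ that misses the open cone of positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\pi$ on $\Gamma_\delta$ with
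\begin{equation}\label{eq:pi}
\int\nabla\phi(\xi)(\xi-\theta)\,d\pi\leq0
\end{equation}
for all such $\phi$. Let $\Gamma$ be its support.

We claim that for each $\zeta\in\R^{p+1}$, some $(\xi,\theta)\in\Gamma$ minimizes $\bar\xi\T\zeta$ over $\Gamma$ and satisfies $(\bar\theta-\bar\xi)\T\zeta\leq0$. Otherwise, by compactness, there is $\ell$ greater than the minimum such that $(\bar\theta-\bar\xi)\T\zeta>0$ on $\Gamma\cap\{\bar\xi\T\zeta<\ell\}$. This set has positive measure, so $\phi(\xi)=\chi(\ell-\bar\xi\T\zeta)$ violates \eqref{eq:pi}.

Fix $x(0)$ and a causal controller. Starting from $t_0=0$, choose $(\xi_j,\theta_j)$ by the claim with $\zeta=x_2(t_j)$. Hold $\theta=\theta_j$ until the first time $t_{j+1}$, if any, at which $(\bar\theta_j-\bar\xi_j)\T x_2=1$. Between switches, $x_2$ moves by at least $1/(2\delta)$. The switches cannot accumulate at a finite time: otherwise we could extend the signal by zero, and by causality its response would be discontinuous at that time.

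For $T>0$ let $W_j=x_1+(T-t)\bar\xi_j\T x_2$. Since $\mu(\xi_j,\theta_j)=0$, on $[t_j,t_{j+1}]$ we have
\[
\dot W_j=(\bar\theta_j-\bar\xi_j)\T x_2-(T-t)\leq1-(T-t),
\]
whatever the input. Also $W_{j+1}\leq W_j$ at each $t_{j+1}\leq T$, because $\xi_{j+1}$ is a minimizer. Hence
\[
x_1(T)\leq x_1(0)+T\,\bar\xi_0\T x_2(0)+T-T^2/2,
\]
which tends to $-\infty$ as $T\to\infty$.
\end{proof}

There is a simple way to rule out a certificate. A \emph{blocking curve at level $\delta$} is a Lipschitz $\xi:\R_{\geq0}\to\R^p$ with $(\xi,\xi-\dot\xi)\in\Gamma_\delta$ almost everywhere. A certificate would increase at a uniform positive rate along this bounded curve, so the two cannot both exist.

For one input, the theorem below decides every plant, including those that are not in normal form. Its condition resembles Goh's condition in singular optimal control \cite{Goh66}, with the parameters in the role of the controls.

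\begin{theorem}\label{thm:single}
Let plant \eqref{eq:dyn} have one input and relative degree three. Its constraint is enforceable if and only if
\begin{equation}\label{eq:goh}
c\T(A_iA_j-A_jA_i)B=0,\quad\forall i,j\in\{1,\dots,p\}.
\end{equation}
If \eqref{eq:goh} fails, there are $T>0$ and $\theta(\cdot)\in\mathcal{L}_\infty$ such that, for every $\gamma>0$, some $x(0)\in\IntS$ gives $h(x(T))<-\gamma$ for all inputs.
\end{theorem}
\begin{proof}
Let $Q_{ij}=c\T A_iA_jB$ and $\beta_j=c\T A_0A_jB$, so that
\begin{equation}\label{eq:mu1}
\mu(\xi,\theta)=\mu(\xi,\xi)-(\beta+Q\T\xi)\T(\xi-\theta).
\end{equation}
After changing the sign of $u$ if needed, $\mu(\xi,\xi)>0$ on $\R^p$. Its quadratic part is then nonnegative, so $Q+Q\T\succeq0$. If \eqref{eq:goh} holds, then $Q=Q\T$ and $\phi(\xi)=\beta\T\xi+\frac12\xi\T Q\xi$ is convex. By \eqref{eq:mu1} it is a certificate at every level, and Theorem \ref{thm:three} applies.

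Now suppose $Q_{12}\neq Q_{21}$. Setting the other parameters to zero, we may take $p=2$. Then
\[
\det Q=\det\tfrac12(Q+Q\T)+\tfrac14(Q_{12}-Q_{21})^2>0,
\]
so a translation of $\theta$ makes $\beta=0$. Let $J$ be the rotation by $\pi/2$. The matrix $QJ$ has positive determinant and nonzero trace, so $QJ$ or $-QJ$ is Hurwitz. Lyapunov's theorem gives $H\succ0$ with $\xi\T QJH\xi\neq0$ on the ellipse $\mathcal{E}=\{\xi\T H\xi=1\}$.

With $v(\xi)=A(\xi)\T c$ as before, consider the scalar equation
\begin{equation}\label{eq:null}
(v(\xi)+e)\T A(\theta)B=0,\qquad\theta=\xi+\lambda JH\xi .
\end{equation}
It is affine in $\lambda$, with slope $\xi\T QJH\xi$ at $e=0$. For some $\varepsilon>0$, the slope is nonzero whenever $\xi\in\mathcal{E}$ and $\|e\|\leq\varepsilon$. On this compact set, \eqref{eq:null} defines a smooth function $\theta(\xi,e)$. For small $s_0>0$, solve
\[
s\frac{d\xi}{ds}=\theta-\xi,\qquad\frac{d}{ds}(se)=sA(\theta)\T(v(\xi)+e)
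\]
from $\xi(s_0)\in\mathcal{E}$ and $e(s_0)=0$. Since $JH\xi$ is tangent to $\mathcal{E}$, the curve $\xi$ stays on $\mathcal{E}$. While $\|e\|\leq\varepsilon$ we have $\|e\|\leq Cs$, with $C>0$ independent of $s_0$. The solution thus exists up to $T=\varepsilon/(2C)$. The vector $\nu=c+s(v(\xi)+e)$ satisfies $d\nu/ds=A(\theta)\T\nu$. Moreover $\nu\T B$ vanishes at $s_0$, and its derivative vanishes by \eqref{eq:null} and $c\T A(\theta)B=0$.

Let $s_0\to0$, extending $\theta$ and $\nu$ by constants to $[0,s_0]$. Along a subsequence, $\theta$ converges weak-$*$ and $\nu$ converges uniformly. In the limit,
\[
d\nu/ds=A(\theta(s))\T\nu,\quad\nu(0)=c,\quad\nu\T B\equiv0 .
\]
We still have $\nu(T)=c+T(v(\xi)+e)$ for some $\xi\in\mathcal{E}$ and $\|e\|\leq\varepsilon$. The function $\nu(T)\T A(\cdot)B$ is therefore nonconstant, whereas $c\T A(\cdot)B\equiv0$. So $\nu(T)$ and $c$ are linearly independent.

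Apply the signal $t\mapsto\theta(T-t)$ to \eqref{eq:dyn}. The derivative of $\nu(T-t)\T x(t)$ is $\nu\T a(\theta)$, which involves neither $x$ nor $u$. Hence $h(x(T))=\nu(T)\T x(0)+\text{const}$ for all inputs. By independence, $x(0)$ can be chosen with $h(x(0))=1$ and $h(x(T))<-\gamma$.
\end{proof}

\section{Undecidability of Modular Safety}\label{sec:und}
With several inputs, a blocking curve must satisfy several equations at once. We show that these equations can encode a general polynomial differential system. Such systems are known to express undecidable problems \cite{Adl69,DL89}. The additional task here is to produce a \emph{convex} certificate, and hence a controller, when the system has no bounded solution. We begin with a converse Lyapunov lemma of a standard type.

\begin{lemma}\label{lem:lyap}
Let $\Lambda\subset\R^d\times\R^d$ be compact, with convex fibers $\{v\,|\,(\eta,v)\in\Lambda\}$. Suppose that no Lipschitz curve on $\R_{\geq0}$ satisfies $(\eta,\dot\eta)\in\Lambda$ almost everywhere. Then some smooth, compactly supported $\phi_0$ satisfies $\nabla\phi_0(\eta)v\geq1$ on $\Lambda$.
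\end{lemma}
\begin{proof}
Call a polygonal curve $\varepsilon$-admissible if, for each of its closed segments, there is $(\eta,v)\in\Lambda$ such that the segment has velocity $v$ and lies in the open $\varepsilon$-ball around $\eta$. For some $\varepsilon>0$, the durations of these curves are bounded. Otherwise, the Arzel\`a--Ascoli theorem and the convergence theorem for convex-valued differential inclusions \cite[Sec.\ 1.4]{AC84} would give a curve of the excluded kind.

Let $\vartheta(\eta)$ be the supremum of the durations of admissible curves ending at $\eta$, or zero if there are none. This function is bounded and compactly supported. It is lower semicontinuous, since small translates of admissible curves are admissible. If $(\eta,v)\in\Lambda$, $\|\eta'-\eta\|\leq\varepsilon/2$, $s>0$, and $s\|v\|<\varepsilon/2$, then appending a segment gives $\vartheta(\eta'+sv)\geq\vartheta(\eta')+s$. Let $\phi_0$ be the convolution of $\vartheta$ with a mollifier of radius $\varepsilon/2$. Then $\phi_0(\eta+sv)\geq\phi_0(\eta)+s$, and we let $s\to0$.
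\end{proof}

Consider a system
\begin{equation}\label{eq:dae}
E(\eta,\dot\eta,\omega)=0,
\end{equation}
where $E(\eta,v,\omega)$ is a vector of polynomials with rational coefficients that is affine in $(v,\omega)$. A \emph{run} is a bounded Lipschitz $\eta$ together with a bounded signal $\omega$ that satisfy \eqref{eq:dae} almost everywhere on $\R_{\geq0}$.

\begin{lemma}\label{lem:univ}
Suppose that $E(\eta,0,\omega)\neq0$ for all $\eta,\omega$. One can compute from $E$ a kernel $\mu$ with rational coefficients such that:
\begin{enumerate}
\item if \eqref{eq:dae} has no run, then $\mu$ has a certificate at every level;
\item if \eqref{eq:dae} has a run, then $\mu$ has a blocking curve, at a level computable from a bound on $(\eta,\dot\eta,\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eta\in\R^d$. Let $\mathcal{M}$ be the set of monomials of degree at most $\deg E$ in $\eta$ and at most one in $(v,\omega)$. Take parameters $\theta=(\theta^a,\theta^b,(\theta^M)_{M\in\mathcal{M}})$ with $\theta^a\in\R^d$ and the other entries scalar, and split $\xi$ in the same way. Write $v$ and $\omega$ for the entries of $\theta$ indexed by the monomials $v_j$ and $\omega_j$. The components of $\mu$ are the differences of the two sides of
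\begin{subequations}
\begin{gather}
\theta^{1}=1,\quad\theta^{M\eta_i}=\xi^a_i\theta^M\ \ (M,M\eta_i\in\mathcal{M}),\label{eq:mon}\\
\xi^a-\theta^a=v,\qquad\xi^b-\theta^b=2(\xi^a)\T v,\label{eq:vel}
\end{gather}
\end{subequations}
together with the components of $E$, in which each monomial $M$ is replaced by $\theta^M$. All are affine in $\xi$ and in $\theta$. Equations \eqref{eq:mon} say that $\theta^M=M(\xi^a,v,\omega)$, so $\mu(\xi,\theta)=0$ implies $E(\xi^a,v,\omega)=0$. If also $\xi=\theta$, then $v=0$, which is impossible. Thus $\mu$ is a kernel.

\emph{1)} Fix $\delta$. Let $\Lambda$ consist of the pairs $(\eta,v)$ with $\|\eta\|\leq\delta$ for which some $\omega$ satisfies $\|(v,\omega)\|\leq\delta$ and $E(\eta,v,\omega)=0$. This set is compact with convex fibers. A curve with $(\eta,\dot\eta)\in\Lambda$ would yield a run, by choosing $\omega$ of least norm. So Lemma \ref{lem:lyap} provides $\phi_0$. For large $K$, the function
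\[
\phi(\xi)=\phi_0(\xi^a)+K\big(\|\xi^a\|^2-\xi^b\big)
\]
is convex. On $\Gamma_\delta$, the second term has zero derivative in the direction $\xi-\theta$ by \eqref{eq:vel}. Hence $\nabla\phi(\xi)(\xi-\theta)=\nabla\phi_0(\xi^a)v\geq1$.

\emph{2)} Given a run, put $\xi^a=\eta$, $\xi^b=\|\eta\|^2$, and
\[
\xi^M(\tau)=\int_\tau^\infty\exp(\tau-s)\,M(\eta(s),\dot\eta(s),\omega(s))\,ds .
\]
Then $\theta=\xi-\dot\xi$ has $\theta^M=M(\eta,\dot\eta,\omega)$, and $\mu(\xi,\theta)=0$. These formulas give explicit bounds on $\xi$ and $\theta$.
\end{proof}

We reduce from the \emph{immortality problem}. An instance consists of finitely many disjoint closed unit squares $U_i\subset\R^2$ with integer corners, and rational affine maps $f_i:\R^2\to\R^2$. It is \emph{immortal} if there is an infinite sequence $q^0,q^1,\dots$ such that, for every $j$, some $i$ satisfies $q^j\in U_i$ and $q^{j+1}=f_i(q^j)$. Immortality is undecidable \cite{Kari08}, as a consequence of Hooper's theorem \cite{Hoo66}; see also \cite{BBKPT01}.

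\begin{theorem}\label{thm:und}
From an instance of the immortality problem, one can compute a plant \eqref{eq:dyn} with rational data and relative degree three whose constraint is lost at level one if the instance is immortal, and is enforceable otherwise. Hence no algorithm separates these two cases.
\end{theorem}
\begin{proof}
Let $o_i$ be the center of $U_i$. For $q,q',\ell\in\R^2$, let $R(q,q',\ell)$ be the product over $i$ of
\[
\|q'-f_i(q)\|^2+\sum_{j=1}^2\big[(q_j-o_{ij})^2+\ell_j^2-\tfrac14\big]^2 .
\]
Then $R=0$ for some $\ell$ if and only if $q\in U_i$ and $q'=f_i(q)$ for some $i$. Take $\eta=(z,\sigma_+,\sigma_-,q,q',\ell)$ with $z\in\R^2$, take $\omega=(\omega_1,\omega_2)\in\R\times\R^2$, and let \eqref{eq:dae} be
\begin{subequations}
\begin{gather}
\dot z_1=-z_2,\quad\dot z_2=z_1,\quad\|z\|^2=1,\label{eq:clock}\\
\sigma_+^2-\sigma_-^2=(z_1z_2)^3,\quad\sigma_+\dot q=0,\quad\sigma_-\dot q'=0,\label{eq:gate}\\
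R(q,q',\ell)=z_1\omega_1,\quad q-q'=z_2\omega_2 .\label{eq:copy}
\end{gather}
\end{subequations}
The clock \eqref{eq:clock} excludes $\dot\eta=0$, so Lemma \ref{lem:univ} applies.

Suppose there is a run. After a time shift, $z=(\cos\tau,\sin\tau)$. By \eqref{eq:gate}, $q$ has a constant value $q^j$ on $[j\pi,j\pi+\frac\pi2]$, and $q'$ is constant on $[j\pi+\frac\pi2,(j+1)\pi]$. Since $\omega$ is bounded and $\eta$ is continuous, \eqref{eq:copy} gives $R=0$ at $j\pi+\frac\pi2$ and $q=q'$ at $(j+1)\pi$. So the sequence $q^j$ shows that the instance is immortal.

Conversely, suppose such a sequence is given. Take the same $z$ and $\sigma_\pm=\max(\pm z_1z_2,0)^{3/2}$. Put $q=q^j$ and $q'=q^{j+1}$ on the respective intervals above, and $q'(0)=q^0$. Put $\ell(0)=0$ and choose $\ell(j\pi+\frac\pi2)\in[0,\frac12]^2$ so that $R=0$ there. Interpolate linearly. Then $R$ and $q-q'$ are Lipschitz in $\tau$ and vanish at the zeros of $\cos\tau$ and $\sin\tau$, respectively. So \eqref{eq:copy} defines a bounded $\omega$, and we have a run. Since all $q^j$ lie in $\bigcup_iU_i$, a bound for this run is computable from the instance alone.

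Let $\mu$ be the kernel from Lemma \ref{lem:univ}, and let $\delta$ be an integer level computed from this bound. The kernel $\mu(\delta\xi,\delta\theta)$ has a blocking curve at level one if the instance is immortal. Otherwise it has a certificate at every level. Theorem \ref{thm:three}, applied to its normal form, completes the proof.
\end{proof}

Every property that lies between the two outcomes is undecidable as well. This includes the existence of an ISSf controller with solutions defined for all time. It also includes the existence of a single initial state that can be kept in $\mathcal{S}$ when $\theta$ is known to lie in the unit ball.

\begin{remark}
The enforceable plants cannot even be enumerated, so no sound and mechanically checkable system of sufficient conditions covers them all. Given an integer polynomial $P(\alpha_1,\dots,\alpha_l)$, put $\alpha_0=1$. Apply Lemma \ref{lem:univ} to
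\[
\dot\alpha=0,\quad P(\alpha)=0,\quad\dot z_j=\mathrm{i}\alpha_jz_j,\quad|z_j|^2=1,
\]
together with $\operatorname{Im}z_j=\omega_j\operatorname{Im}z_0$, where $z_0,\dots,z_l$ are complex. In a run, $\operatorname{Im}z_j$ vanishes at two times that differ by $\pi$, so $\alpha_j$ is an integer. Conversely, an integer root gives a run with $\omega_j=\sin(\alpha_j\tau)/\sin\tau$. The normal form is therefore enforceable exactly when $P$ has no integer root. The set of such polynomials is not recursively enumerable \cite{Mat93}.
\end{remark}

Restricting to one input postpones undecidability but does not remove it.

\begin{theorem}\label{thm:five}
From an instance of the immortality problem, one can compute a plant \eqref{eq:dyn} with rational data, one input, and relative degree five such that the following holds. If the instance is immortal, the constraint is lost at level one. Otherwise, one event-triggered controller keeps the state in $\IntS$ for all time, for every $x(0)\in\IntS$ and every $\theta(\cdot)\in\mathcal{L}_\infty$.
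\end{theorem}
\begin{proof}
Let $(A,a,B,c)$ be the data of the normal form in Theorem \ref{thm:und}. On symmetric matrices $X$, consider
\[
\dot X=A(\theta)X+XA(\theta)\T-aa\T+BB\T u,\quad h=c\T Xc,
\]
with $u\in\R$. For constant $\theta$, the impulse response is $\|c\T\exp(A(\theta)t)B\|^2=t^4\|\mu(\theta,\theta)\|^2/4$. The relative degree is thus five.

Fix $T>0$ and a signal $\theta$. Let $\nu$ solve $\dot\nu=-A(\theta)\T\nu$ with $\nu(T)=c$, and let $\xi(t)$ be the average of $\theta$ over $[t,T]$. By \eqref{eq:nf}, $\nu=(1,(T-t)\bar\xi,\nu_3)$, where $\dot\nu_3\T=-(T-t)\mu(\xi,\theta)$ and $\nu_3(T)=0$. Integrating the derivative of $\nu\T X\nu$ gives
\begin{equation}\label{eq:lift}
h(X(T))=\nu(0)\T X(0)\nu(0)-\frac{T^3}{3}+\int_0^T\|\nu_3\|^2u\,dt .
\end{equation}
In the time $\tau=\log\frac{T}{T-t}$, the average is the unique bounded solution of $d\xi/d\tau=\xi-\theta$. Hence signals in $\Theta_\delta$ with $\nu_3\equiv0$ correspond exactly to blocking curves at level $\delta$.

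If the instance is immortal, such a signal exists in $\Theta_1$ for each $T$. Then \eqref{eq:lift} equals $O(T^2)-T^3/3$ for all inputs, and the constraint is lost.

Otherwise there are no blocking curves. The integral $\int_0^T\|\nu_3\|^2dt$ is then positive, and it is weak-$*$ continuous on the signals in $\Theta_\delta$. By compactness it has a lower bound $\kappa(\delta,T)>0$. The controller keeps a counter $j$, initially one. At an update time $t_0$, let $h_0>0$ be the value of $h$. Choose $T\in(0,1]$ such that, with $u=0$, we would have $h>h_0/2$ on $[t_0,t_0+T]$ for all signals in $\Theta_j$. By \eqref{eq:lift}, a constant $u>0$ never lowers $h$, and it raises $h$ by at least $u\kappa(j,T)$ from time $t_0+T$ on. Choose $u$ so large that $h>h_0/2$ on $[t_0,t_0+1]$ for all these signals.

Update again at $t_0+1$. If $h$ reaches $h_0/2$ earlier, update at that time and increase $j$ by one. Early updates occur only while $j<\|\theta\|_\infty$, so there are finitely many. The solution thus exists, with $h>0$, for all time.
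\end{proof}

\section{Examples}\label{sec:ex}
Our first example shows that the transfer functions of the individual models do not determine modular safety. Consider $h=x_1$ and
\begin{equation}\label{eq:ex1}
\begin{gathered}
\dot x_1=x_2+\theta_1x_3+\theta_2x_4,\quad\dot x_2=x_5-1,\\
\dot x_3=\theta_2x_5,\quad\dot x_4=-\theta_1x_5,\quad\dot x_5=u .
\end{gathered}
\end{equation}
For every constant $\theta$ we have $\dddot h=u$. This plant is the normal form of $\mu(\xi,\theta)=1+\xi_1\theta_2-\xi_2\theta_1$, and it violates \eqref{eq:goh}.

The tolerable error can be found exactly. On $\Gamma_\delta$ we have $(\xi\T\theta)^2+1=\|\xi\|^2\|\theta\|^2$. If $\xi\T\theta\geq\|\xi\|^2$ at such a point, then $\|\xi\|^4+1\leq\delta^2\|\xi\|^2$, which forces $\delta\geq\sqrt2$. So $\phi=\frac12\|\xi\|^2$ is a certificate at every level $\delta<\sqrt2$. On the other hand, $\xi=(\cos\tau,\sin\tau)$ is a blocking curve at level $\sqrt2$. By Theorem \ref{thm:three}, all interior states can be kept safe when $\delta<\sqrt2$, and no state admits a finite inflation when $\delta\geq\sqrt2$.

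Our second example shows that the kernel need not have a fixed sign. Consider $h=x_1$ and
\begin{equation*}
\dot x_1=x_2+\theta x_3,\quad\dot x_2=x_4-1,\quad\dot x_3=\theta x_4,\quad\dot x_4=u .
\end{equation*}
Its kernel $1+\xi\theta$ takes both signs on $\Theta_\delta\times\Theta_\delta$ when $\delta>1$. In contrast, the kernel is constant for affine plants of relative degree three that have the structure assumed in \cite{CB23} or \cite{Lyu25}. Since $p=1$, condition \eqref{eq:goh} holds trivially. One smooth feedback therefore keeps every interior state safe for all bounded $\theta(\cdot)$.

\section{Conclusion}\label{sec:conc}
For plants that are affine in the state and parameters, with a known input matrix, unconstrained inputs, and one affine constraint, relative degree alone guarantees modular safety up to degree two. At degree three it must be supplemented by a convex condition on the kernel. This condition is a commutator test for one input and is undecidable for several inputs.

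Some questions remain. Decidability for one input at relative degree four is open. The plants used in the reductions are large and specially built, and decidable classes with several inputs may cover many applications. The positive results have not been extended here to nonlinear plants or bounded inputs. Finally, in view of Remark \ref{rem:const}, it would be useful to know which properties of an estimator restore safety for plants such as \eqref{eq:ex1} when $\theta$ is constant.

\end{document}
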